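# On How Far Random Projections Can Outperform Principal Components Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Compressed least squares (CLS) is known to come close to principal components regression (PCR) in prediction error. In this paper, we determine how much better than PCR it can be under fixed design. Measure excess risk in units of $\sigma^2/n$, and let $\rho_*$ be that of optimally tuned PCR. For projections satisfying moment conditions that cover independent entries of bounded kurtosis, sparse sign matrices and the randomized Hadamard transform, we show that the risk of CLS is at least $(1-o(1))\sqrt{\rho_*\log\rho_*}$ as $\rho_*\to\infty$, uniformly over designs and signals. For averaged CLS the bound is $(1-o(1))\log\rho_*$, provided that the signal energy is $\rho_*^{1+o(1)}$. The Hadamard transform attains both bounds, including the constants, on a sequence of standardized designs on which PCR is inconsistent. We also show that projections of fixed rank $k$ never beat PCR if and only if they have exactly the Gaussian expected fit on every design. In dimension $d$, this forces a uniformly distributed range precisely when $\min\{k,d-k\}\le2$.

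## 1 Introduction

PCR and CLS both replace a design matrix $X\in\mathbb R^{n\times d}$ by a narrower matrix $XR$ before fitting least squares. In PCR, the columns of $R$ are the leading right singular vectors of $X$. In CLS [11, 7, 16], they are drawn at random without looking at the data. Slawski [15] showed that on the order of $r\log n$ sub-Gaussian projections give a risk bound of the same form as that for $r$ principal components. He expected this to extend to structured Johnson–Lindenstrauss transforms, and remarked that he knew of no setting in which CLS improves substantially on PCR. This raises the question of whether PCR marks the limit of what can be proved about CLS.

*Contributions and Related Work.* We show that PCR is the limit for Gaussian projections, and up to a constant for sub-Gaussian ones. It is not the limit for the subsampled randomized Hadamard transform (SRHT), which can be consistent when PCR is inconsistent for every number of components. Our main result is a finite-sample lower bound on the bias of CLS under moment conditions on $R$, valid for every design and signal. It has the form of the probability in the birthday problem, and it shows that the SRHT is asymptotically extremal. We then treat averaging, and characterize the projections that never beat PCR.

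Instance-wise comparisons with PCR are available for ridge regression under fixed design [5], and for all monotone spectral filters under Gaussian design with bounded signal-to-noise ratio [9]. In both, PCR loses at most a constant factor. These results do not cover CLS, whose expected fit is in general not a spectral filter. The expected projection has been approximated for i.i.d. sub-Gaussian entries when $k$ is below the stable rank of $X$ [3], and in the limit for asymptotically free sketches [10]. Epperly and Webber [6] prove sharp lower bounds for arbitrary sketches on a worst-case input. Yang [19] characterizes the sketches whose low-rank approximation error approaches the Gaussian one on randomly rotated inputs. By contrast, our lower bounds and our characterization concern each input separately.

Two ingredients are borrowed. The periodicity of Hadamard matrices behind our example is familiar from lower bounds on the embedding dimension of the SRHT [17], where it is a drawback. The formula for expected Gram determinants goes back to [18], and reweighting by such determinants is used in [4].

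*Outline.* §2 provides background and §3 contains the main result. §4 treats averaging and the characterization, and §5 concludes. Proofs are collected in the appendix.

*Notation.* $P_A$ is the orthogonal projection onto the range of $A$, and $\preceq$ is the semidefinite order. We write $\mathsf e_k(A)$ for the $k$-th elementary symmetric polynomial in the eigenvalues of $A$, and $e_j$ for a canonical basis vector. The symbols $\wedge$ and $\vee$ denote minimum and maximum.

## 2 Background

### 2.1 General setting

We observe $y=f+\xi\in\mathbb R^n$, where $\xi$ has mean zero and covariance $\sigma^2I$. The target is $Xw^*=P_Xf$, and the excess risk of a fit $\hat f$ is $\mathbf E\|Xw^*-\hat f\|_2^2/n$. Unless stated otherwise, we express it in units of $\sigma^2/n$.

Let $X=U\Sigma V^\top$ have rank $p$ and singular values $\sigma_1\ge\dots\ge\sigma_p>0$. For a random $d\times k$ matrix $R$ independent of $\xi$, put
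$$\theta=U^\top Xw^*/\sigma,\qquad M=U^\top\mathbf E[P_{XR}]U=\mathbf E[P_{\Sigma V^\top R}].$$
The CLS fit $P_{XR}y$ and the averaged fit $\mathbf E[P_{XR}]y$ have risks
$$\rho(R)=\underbrace{\theta^\top(I-M)\theta}_{\text{bias}}+\underbrace{\operatorname{tr}M}_{\text{variance}},\qquad \bar\rho(R)=\|(I-M)\theta\|_2^2+\operatorname{tr}M^2 .$$
The average of $B$ fits with independent copies of $R$ has risk $B^{-1}\rho(R)+(1-B^{-1})\bar\rho(R)$.

### 2.2 Excess risk of PCR

With $r$ components, PCR has bias $b_r=\sum_{j>r}\theta_j^2$ and variance $r$. The optimal choice of $r$ yields
$$\rho_*=\min_{0\le r\le p}(b_r+r).$$
We call $b_0=\|Xw^*\|_2^2/\sigma^2$ the signal energy. Note that $\rho_*\le p\wedge b_0$ and $b_r\ge\rho_*-r$.

### 2.3 Existing bounds for CLS

For $k=\Omega(r\log n)$ sub-Gaussian projections, the main theorem of [15] bounds the risk given $R$, with high probability, by
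$$C\sigma^{-2}\|w^*\|_2^2\sum_{j>r}\sigma_j^2+k .$$
For Gaussian $R$, the matrix $M$ is diagonal [12, 15, 16]. The results of [3, 10] approximate it by a ridge filter in their respective regimes. None of these statements limits what a general $R$ can achieve on a given $(X,w^*)$.

## 3 Lower Bounds (for CLS)

### 3.1 Assumptions on the random projections

The fit does not depend on the scale of $R$, so we normalize its entries to unit second moment.

**Definition 1.** Let $\kappa\ge0$. A random $d\times k$ matrix $R$ is *$\kappa$-regular* if the following hold for all $0\preceq A\preceq I$ and $A'\succeq0$, with $\Delta=\det(R^\top A'R)$.

- **(C1)** $k!\,\mathsf e_k(A')\le\mathbf E\Delta<\infty$ and $\mathbf E[\Delta\operatorname{tr}(R^\top AR)]\le k(\operatorname{tr}A+\kappa)\,\mathbf E\Delta$.
- **(C2)** $\mathbf E[RR^\top]=kI$ and $\mathbf E[RR^\top ARR^\top]\preceq k(\operatorname{tr}A+k+\kappa)I$.

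For $d$ a power of two, the SRHT is $R=DH_dS$. Here $D$ is diagonal with independent uniform signs, $H_d$ is the Sylvester–Hadamard matrix with entries $\pm1$, and $S$ independently selects $k$ columns uniformly without replacement. Column subsampling is $R=S$.

### 3.2 Main result

**Theorem 1.** *Let $R$ be $\kappa$-regular, and let $X$ and $w^*$ be arbitrary.*

*i) For every $r\ge k$,*
$$\theta^\top(I-M)\theta\ \ge\ b_r\prod_{i=0}^{k-1}\frac{r-i}{r+1+\kappa}.\tag{1}$$

*ii) For every $\varepsilon\in(0,1)$ there is $C=C(\varepsilon,\kappa)$ such that $\rho_*\ge C$ implies*
$$\rho(R)\ \ge\ (1-\varepsilon)\sqrt{\rho_*\log\rho_*}.\tag{2}$$

For $r\ge k(k+2\kappa+1)$ the product in (1) is at least $1/2$. Thus $k$ regular projections are never worth more than about $k^2$ principal components. The next statement shows that common choices of $R$ are regular, with $\kappa$ independent of the dimensions.

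**Proposition 1.** *The matrix $R$ is $\kappa$-regular in each of the following cases.*

*i) Its entries are i.i.d. with mean zero, variance one and fourth moment $\mu$, and $\kappa=2\vee(\mu-1)$.*

*ii) It is an SRHT, and $\kappa=2$.*

*iii) Its rows are independent and symmetrically distributed, with covariance $I_k$ and norm $\sqrt k$, and $\kappa=2$.*

Case iii) includes CountSketch and the sparse transforms of [8] with independent hashing. We now show that Theorem 1 is sharp.

**Theorem 2.** *Let $r<d$ be powers of two, and let $R$ be an SRHT.*

*i) There is an instance with $n=r+1$ and $b_r>0$ such that for all $k\le r$,*
$$\theta^\top(I-M)\theta\le b_r\,\pi_k,\qquad \pi_k:=\prod_{i=0}^{k-1}\frac{1-i/r}{1-i/d}.$$
*Hence (1) is attained up to a factor $1+o(1)$ whenever $k=o(r)$ and $k^2=o(d)$.*

*ii) Let $d=r^2$ and $n=r+2\to\infty$. There are instances in which all columns of $X$ have squared norm $n$ and $\rho_*=b_0=n$, while for $k=\lceil\sqrt{r(\log r+2\log\log r)}\rceil$,*
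$$\rho(R)\le(1+o(1))\sqrt{n\log n},\qquad\bar\rho(R)\le(1+o(1))\log n .$$
*On the same instances, subsampling three columns gives $\rho(S)\le3+o(1)$.*

The mechanism is as follows. Two sampled Hadamard columns may agree on the $r$ coordinates that carry the unwanted principal components. Their difference then cancels all of these components at once and leaves the signal. Such a pair appears once $k$ is of order $\sqrt r$, regardless of the random signs.

### 3.3 Comparison of PCR and CLS

No comparable gain is possible for the sub-Gaussian matrices considered in [15]. Part i) below is elementary and in the spirit of [5].

**Proposition 2.** *Let $X$, $w^*$ and $k$ be arbitrary.*

*i) If $R$ has i.i.d. $N(0,1)$ entries, then $\rho(R)$ is a convex combination of the PCR risks $b_r+r$. In particular $\rho(R)\ge\rho_*$. Moreover, $\bar\rho(R)\ge\rho_*/2$.*

*ii) If $R$ has i.i.d. entries with mean zero, variance one and sub-Gaussian norm at most $K$, then $\rho(R)\ge c(K)\rho_*$ with $c(K)>0$.*

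The instances of Theorem 2 ii) have signal-to-noise ratio one. In the original units, the excess risks on them are as follows.

| Method | Excess risk |
|---|---|
| Ordinary least squares; optimally tuned PCR | $\sigma^2$ |
| Gaussian CLS, any $k$ | $\ge\sigma^2$ |
| Averaged Gaussian CLS, any $k$ | $\ge\sigma^2/2$ |
| CLS with the SRHT | $(1+o(1))\,\sigma^2\sqrt{\log(n)/n}$ |
| Averaged CLS with the SRHT | $\le(1+o(1))\,\sigma^2\log(n)/n$ |
| Three subsampled columns | $\le(3+o(1))\,\sigma^2/n$ |

The last line shows that no analogue of (2) holds for column subsampling, even on standardized designs.

These gains depend on the signal. If $w^*$ is drawn from an isotropic prior, the mean bias is proportional to $\|(I-P_{XR})X\|_F^2$, which PCR minimizes at every rank.

## 4 Further topics

### 4.1 Averaging

The analysis of averaging in [15, 16] concentrates on Gaussian projections, which gain at most a factor of two over PCR. With the SRHT, the risk can drop from $\rho_*$ to $\log\rho_*$. The next result gives the matching lower bound.

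**Theorem 3.** *For $\varepsilon\in(0,1)$ and $\kappa\ge0$ there is $C=C(\varepsilon,\kappa)$ such that for every $\kappa$-regular $R$ and every instance with $b_0>0$,*
$$\bar\rho(R)\ \ge\ (1-\varepsilon)\log(\rho_*^2/b_0)-C.$$

If $b_0=\rho_*^{1+o(1)}\to\infty$, this gives $\bar\rho(R)\ge(1-o(1))\log\rho_*$, which is attained in Theorem 2 ii). We do not claim that the dependence on $b_0$ is optimal for stronger signals. Some dependence is necessary, however.

**Proposition 3.** *Let $d\ge3$, and let $R$ be a single column of independent uniform signs. There are instances with $\rho_*=d$ and $\bar\rho(R)$ arbitrarily close to $1$.*

### 4.2 Projections that never outperform PCR

We finally ask when even a small gain is impossible. No moment conditions are needed here.

**Theorem 4.** *Let $R$ be any random $d\times k$ matrix, and let $O$ be an independent, uniformly distributed orthogonal matrix.*

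*i) The following are equivalent.*

- *(a) $\rho(R)\ge\rho_*$ for all $X$ with $d$ columns and all $w^*$.*
- *(b) $\mathbf E[P_{XR}]=\mathbf E[P_{XOR}]$ for all $X$ with $d$ columns.*

*Both fail if $\operatorname{range}(R)$ equals a fixed subspace other than $\{0\}$ and $\mathbb R^d$ with positive probability.*

*ii) Let $R$ have rank $k$ almost surely, with $k\wedge(d-k)\le2$. Then (a) holds if and only if $\operatorname{range}(R)$ is uniformly distributed.*

*iii) Let $k\wedge(d-k)\ge3$ and $Z=[e_1+\mathrm ie_4,\ e_2+\mathrm ie_5,\ e_3+\mathrm ie_6]\in\mathbb C^{d\times3}$. Then*
$$P\mapsto1+\operatorname{Re}\big[\det(Z^\top PZ)^2\big]\tag{3}$$
*is a non-constant probability density with respect to the uniform law on orthogonal projections of rank $k$. If $P_R$ has this density, then (a) holds.*

For $R$ of rank $k$, condition (b) says that $R$ has the Gaussian expected fit, and hence the Gaussian risk, on every instance. By i), every nontrivial discrete projection beats optimally tuned PCR somewhere. By iii), exactly Gaussian behavior does not require rotational invariance. The latter phenomenon is akin to the non-injectivity of the cosine transform on higher Grassmannians [1].

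## 5 Conclusion

Whether PCR limits the performance of CLS depends on the projections. It does for Gaussian matrices, and up to a constant for sub-Gaussian ones. Over the class of regular projections the limit is $\sqrt{\rho_*\log\rho_*}$, which a standard fast transform attains. Column subsampling can have bounded risk while $\rho_*$ diverges. The sharp dependence of Theorem 3 on the signal energy remains open, as does the corresponding question under random design.

## A Proof of Proposition 1

Let $z_1,\dots,z_k$ be the columns of $R$. In cases i) and ii), $z_1$ has i.i.d. standardized entries, with $\mu=1$ in case ii). Hence
$$\mathbf E[(z_1^\top Az_1)z_1z_1^\top]=(\operatorname{tr}A)I+2A+(\mu-3)\operatorname{diag}(A)\preceq(\operatorname{tr}A+\kappa)I.\tag{4}$$

*Condition (C1).* Suppose first that, given a $\sigma$-field $\mathcal G$, the columns are i.i.d. with second moment matrix $I$. This holds in case i). It also holds for the SRHT sampled with replacement, with $\mathcal G$ generated by $D$.

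Let $A'$ have eigenvalues $\lambda_j$ and orthonormal eigenvectors $v_j$, and put $\lambda_J=\prod_{j\in J}\lambda_j$. By the Cauchy–Binet formula,
$$\Delta=\sum_{|J|=k}\lambda_J\det\big((v_j^\top z_l)_{j\in J,\,l\le k}\big)^2 .$$
Expand each square as a sum over pairs of bijections $\{1,\dots,k\}\to J$. Integrating out $z_2,\dots,z_k$ removes all pairs that differ, so
$$\mathbf E[\Delta\mid\mathcal G,z_1]=(k-1)!\sum_{|J|=k}\lambda_J\sum_{j\in J}(v_j^\top z_1)^2=z_1^\top Nz_1 .$$
Here $N\succeq0$ is deterministic and $\operatorname{tr}N=k!\,\mathsf e_k(A')$. Thus $\mathbf E\Delta=\operatorname{tr}N$. By exchangeability and (4),
$$\mathbf E[\Delta\operatorname{tr}(R^\top AR)]=k\,\mathbf E[(z_1^\top Nz_1)(z_1^\top Az_1)]\le k(\operatorname{tr}A+\kappa)\operatorname{tr}N.$$

Sampling without replacement amounts to conditioning on the absence of repeated indices. Since $\Delta=0$ when an index is repeated, this divides both expectations by the same probability, and (C1) persists.

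*Condition (C2).* The first identity is immediate. In $RR^\top ARR^\top=\sum_{l,l'}z_lz_l^\top Az_{l'}z_{l'}^\top$, the $k$ terms with $l=l'$ are bounded in expectation by (4). In case i), each other term has expectation $A$. In case ii), with $c_1,\dots,c_d$ the columns of $DH_d$, its expectation given $D$ is
$$\frac{d^2A-\sum_j(c_j^\top Ac_j)c_jc_j^\top}{d(d-1)}\preceq\frac d{d-1}I .$$
Since $k(k-1)d/(d-1)\le k^2$ for $k\le d$, (C2) follows.

*Case iii).* The diagonal entries of $RR^\top$ equal $k$, and the others have degree at most one in each row of $R$. By Cauchy–Binet, $\Delta$ has degree at most two in each row. All expectations in (C1) and (C2) therefore depend only on the moments of the rows up to order three. These are the same as for i.i.d. signs, so the claim follows from i). ∎

## B Proof of Theorem 1

***Step 1: clipping the spectrum.*** For $\tau>0$, define
$$a_j=1\wedge\frac{\sigma_j^2}{\tau^2},\quad\Lambda=\operatorname{diag}(a_j),\quad Y=\Lambda^{1/2}V^\top,\quad A=Y^\top Y,$$
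$$t=\sum_ja_j,\quad t_2=\sum_ja_j^2,\quad h=\#\{j:\sigma_j>\tau\}.$$
The contraction $T=\operatorname{diag}(1\wedge\tau/\sigma_j)$ maps $\operatorname{range}(\Sigma V^\top R)$ onto $\operatorname{range}(YR)$, and $\|T\theta\|_2^2\ge b_h$. We may assume $\theta\ne0$. With $u=T\theta/\|T\theta\|_2$, we obtain
$$\theta^\top(I-M)\theta\ge b_h\,\mathbf E\|(I-P_{YR})u\|_2^2.\tag{5}$$

***Step 2: the bias.*** Let $q_i$ be the sum of $a_{j_1}\cdots a_{j_i}$ over ordered $i$-tuples of distinct indices in $\{2,\dots,p\}$, with $q_0=1$.

**Lemma B.1.** *For every $\tau>0$, we have $\theta^\top(I-M)\theta\ge b_h\,q_k/(t+\kappa)^k$.*

*Proof.* Let $A'=Y^\top(I-uu^\top)Y$. By eigenvalue interlacing, $k!\,\mathsf e_k(A')\ge q_k$. We may assume $q_k>0$, so that $\mathbf E\Delta>0$. Computing the Gram determinant of $[u,\ YR]$ in two ways gives
$$\Delta=\det(R^\top AR)\,\|(I-P_{YR})u\|_2^2 .$$
With $s=\operatorname{tr}(R^\top AR)/k$, the arithmetic–geometric mean inequality gives $\det(R^\top AR)\le s^k$. Now apply Jensen's inequality under the probability measure with density $\Delta/\mathbf E\Delta$, followed by (C1):
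$$\mathbf E\|(I-P_{YR})u\|_2^2\ge\mathbf E[\Delta s^{-k};\Delta>0]\ge\mathbf E\Delta\left(\frac{\mathbf E[\Delta s]}{\mathbf E\Delta}\right)^{-k}\ge\frac{q_k}{(t+\kappa)^k}.$$
The claim follows from (5). ∎

Put $t'=t-a_1$. Summing over the possible extensions of an $i$-tuple multiplies its weight by $t'-a_{j_1}-\dots-a_{j_i}$. Therefore
$$q_{i+1}\ge(t'-i)q_i,\qquad q_{i+1}\ge t'q_i-i\,t_2\,q_{i-1},\tag{6}$$
where the last term is absent for $i=0$.

To prove i), we may assume $r<p$. Take $\tau=\sigma_{r+1}$, so that $h\le r$, $a_1=1$ and $t'\ge r$. By Lemma B.1 and (6), the bias is at least $b_r\prod_{i<k}(t'-i)/(t'+1+\kappa)$. Each factor increases with $t'$, which gives (1).

***Step 3: the variance.*** Since $XR$ may be rank deficient, the variance needs a lower bound as well.

**Lemma B.2.** *For every $\tau>0$, we have $\operatorname{tr}(M\Lambda)\ge kt_2/(t+k+\kappa)$. Consequently,*
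$$\operatorname{tr}M\ge\frac{kp}{p+k+\kappa},\qquad\operatorname{tr}M^2\ge\frac{k^2t_2}{(t+k+\kappa)^2}.\tag{7}$$

*Proof.* Let $W=YR$ and $c=1/(t+k+\kappa)$. As $2x-x^2\le1$, we have $P_W\succeq2cWW^\top-c^2(WW^\top)^2$. By (C2) and $YY^\top=\Lambda$, it follows that $\mathbf EP_W\succeq kc\Lambda$.

Next we undo the clipping. Let $L=\operatorname{diag}(l_j)=-\log T$ and $P(x)=P_{e^{xL}W}$. Then $P(0)=P_W$ and $P(1)=P_{\Sigma V^\top R}$. The derivative is $P'=(I-P)LP+PL(I-P)$. Using $P_{ii}=\sum_jP_{ij}^2$, we get
$$\frac{d}{dx}\operatorname{tr}(\Lambda P)=\sum_{i,j}P_{ij}^2(a_i-a_j)(l_i-l_j)\ge0,$$
because $(a_j)$ and $(l_j)$ are both non-increasing. Hence $\operatorname{tr}(M\Lambda)\ge\operatorname{tr}(\Lambda\,\mathbf EP_W)\ge kct_2$.

The first inequality in (7) is the case $\tau=\sigma_p$. The second follows by Cauchy–Schwarz. ∎

***Step 4: proof of ii).*** Let $\delta=\varepsilon/2$ and $k_0=(1-\delta)\sqrt{\rho_*\log\rho_*}$. The $o(1)$ terms below refer to $\rho_*\to\infty$, at rates depending only on $\delta$ and $\kappa$.

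If $k\ge k_0$, then (7) and $p\ge\rho_*$ give $\rho(R)\ge k_0\rho_*/(\rho_*+k_0+\kappa)=(1-o(1))k_0$.

If $k<k_0$, take $r=\lfloor(1-\delta)\rho_*\rfloor$, so that $b_r\ge\delta\rho_*$ and eventually $r\ge k$. The logarithm of the product in (1) is
$$\sum_{i<k}\log\Big(1-\frac{i+1+\kappa}{r+1+\kappa}\Big)\ge-(1+o(1))\frac{k_0^2}{2r}=-\frac{1-\delta+o(1)}2\log\rho_* .$$
The bias is thus at least $\delta\rho_*^{(1+\delta)/2-o(1)}$, which eventually exceeds $k_0$. ∎

## C Proof of Theorem 2

The first $r$ rows of $H_d$ form the matrix $[H_r\ H_r\ \cdots\ H_r]$. Divide the columns of $DH_d$ into $r$ classes according to their index modulo $r$. The difference of two columns in the same class is $(0,x)$, with $0\in\mathbb R^r$ and $x\in\{0,\pm2\}^{d-r}\setminus\{0\}$. The $k$ sampled columns lie in distinct classes with probability
$$\prod_{i<k}\frac{d-id/r}{d-i}=\pi_k\le\exp\Big\{-\binom k2\Big(\frac1r-\frac1d\Big)\Big\}.\tag{8}$$

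*Part i).* Let $F$ be the row vector of norm $1/2$ proportional to $(1,2,4,\dots,2^{d-r-1})$. Take the block diagonal design $X=\operatorname{diag}(I_r,F)$ and $Xw^*=e_{r+1}$, so that $b_r=b_0>0$. We have $Fx\ne0$ for every $x$ as above. Thus $Xw^*\in\operatorname{range}(XR)$ whenever two sampled columns share a class, and the bias is at most $\pi_kb_r$. The ratio of this bound to (1) with $\kappa=2$ is $(1+3/r)^k/\prod_{i<k}(1-i/d)$.

*Part ii).* Let $F$ have the $d-r$ columns $(\cos\phi_j,\sin\phi_j)^\top$. For linearly independent $x,x'$,
$$\det[Fx,\ Fx']=\sum_{i<j}(x_ix'_j-x_jx'_i)\sin(\phi_j-\phi_i)$$
is a nonzero real-analytic function of the angles. We can therefore fix distinct $\phi_j\in(0,d^{-1/2})$ for which it is nonzero for all of the finitely many independent pairs in $\{0,\pm2\}^{d-r}$.

Let $X=\sqrt n\operatorname{diag}(I_r,F)$. This matrix has rank $n$, and its columns have squared norm $n$. For $r\ge4$, the first row of $F$ has norm above one and the second has norm below one. Hence the smallest singular value of $X$ is simple, and its left singular vector $u_n$ lies in $\mathcal L=\operatorname{span}(e_{r+1},e_{r+2})$. Choose $Xw^*=\sigma\sqrt n\,u_n$. Then $b_j=n$ for all $j<n$, so $\rho_*=b_0=n$.

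Suppose the sample meets at most $k-2$ classes. Since the sampled columns are linearly independent, there are two independent within-class differences, and so $\mathcal L\subseteq\operatorname{range}(XR)$. By (8) and the choice of $k$, the complementary event has probability
$$\pi=\pi_k+\binom k2\pi_{k-1}\frac{d/r-1}{d-k+1}\le\Big(1+\frac{k^2}{2r}\Big)\pi_{k-1}=O(r^{-1/2}).$$
It follows that $\rho(R)\le n\pi+k=(1+o(1))\sqrt{n\log n}$ and $\|(I-M)\theta\|_2^2\le n\pi^2=O(1)$.

It remains to bound $\operatorname{tr}M^2$. Given $D$, the restrictions of the $r$ classes to the first $r$ coordinates form an orthogonal basis of $\mathbb R^r$. Let $P_0$ project onto the span of the basis vectors whose classes are sampled. Then $P_{XR}\preceq\operatorname{diag}(P_0,I_2)$. Each class is sampled with probability at most $k/r$, so $\mathbf EP_{XR}\preceq\operatorname{diag}(\frac krI_r,I_2)$. Hence $\operatorname{tr}M^2\le k^2/r+2=(1+o(1))\log n$.

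Finally, any two of the last $d-r$ columns of $X$ span $\mathcal L$. Three subsampled columns fail to include two of them with probability at most $3(r/d)^2$. Thus $\rho(S)\le3+3n/r^2$. ∎

## D Proof of Proposition 2

*Part i).* If $k\ge p$, then $M=I$ and the claims are immediate. Otherwise, $G=V^\top R$ is standard Gaussian, and $M=\operatorname{diag}(\eta_j)$ by sign symmetry. The vector $\eta$ is the gradient of
$$x\mapsto\mathbf E\log\det(G^\top\operatorname{diag}(e^{x_j})G)$$
at $x_j=\log\sigma_j^2$. This function is symmetric. It is also convex, being an expected log-sum-exp by Cauchy–Binet. Its gradient is therefore ordered like its argument, so $1\ge\eta_1\ge\dots\ge\eta_p\ge0$. With $\eta_0=1$ and $\eta_{p+1}=0$,
$$\sum_{j=1}^p\{\theta_j^2(1-\eta_j)+\eta_j\}=\sum_{r=0}^p(\eta_r-\eta_{r+1})(b_r+r)\ge\rho_*.\tag{9}$$
The left-hand side is $\rho(R)$.

Relation (9) also applies to the non-increasing sequence $\tilde\eta_j=\eta_j^2/\{\eta_j^2+(1-\eta_j)^2\}$. Since $\tilde\eta_j\le2\eta_j^2$ and $1-\tilde\eta_j\le2(1-\eta_j)^2$, we get $2\bar\rho(R)\ge\rho_*$.

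*Part ii).* Let $r=Ck$ for a large integer $C=C(K)\ge32$. We claim that the bias is at least $b_r/4$. We may assume $r<p$ and use (5) with $\tau=\sigma_{r+1}$, so that $\|Y\|_2=1$ and $\|Y\|_F^2=t\ge Ck$.

For a unit vector $x$, the entries of $Rx$ are independent, standardized and sub-Gaussian. By [14, Theorem 2.1],
$$\mathbf P\big(|\|YRx\|_2-\sqrt t|>\sqrt t/8\big)\le2\exp(-ct/K^4).$$
Take a union bound over a $1/4$-net of the unit sphere of size at most $9^k$. With probability at least $3/4$, all singular values of $YR$ then lie in $[\sqrt t/2,\,3\sqrt t/2]$. By Markov's inequality, $\|R^\top Y^\top u\|_2^2\le4k$ with probability at least $3/4$. On both events, $\|P_{YR}u\|_2^2\le16k/t\le1/2$, which proves the claim.

By (7), $\operatorname{tr}M\ge(k\wedge p)/(2+\kappa)$, where $\kappa$ is bounded in terms of $K$. Hence $\rho(R)\ge c(K)(b_r+r\wedge p)\ge c(K)\rho_*$. ∎

## E Proofs of Theorem 3 and Proposition 3

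*Proof of Theorem 3.* Choose $\delta\in(0,1/4)$ so that
$$\gamma:=\frac{(1+\delta)^2}{(1-\delta)(1-2\delta)}\le\frac1{1-\varepsilon}.$$
Put $v=\operatorname{tr}M^2$, $t_0=(k+\kappa+1)/\delta$ and $c=\delta^2/\{(1+\delta)(\kappa+2)\}^2$. For any $\tau$ with $t\le t_0$, (7) gives
$$v\ge\frac{k^2t_2}{(1+\delta)^2t_0^2}\ge c\,t_2.\tag{10}$$

If $v\ge c\rho_*/2$, the theorem holds because $\rho_*^2/b_0\le\rho_*$. So assume $v<c\rho_*/2$. Then $p>t_0$, since otherwise $\tau=\sigma_p$ in (10) would give $v\ge cp\ge c\rho_*$. By continuity we can thus choose $\tau$ with $t=t_0$. Now (10) yields $h\le t_2<\rho_*/2$, so $b_h\ge\rho_*/2$.

The first inequality in (6) gives $q_i\ge(1-\delta)t\,q_{i-1}>0$ for $1\le i\le k$. The second then gives, for $0\le i<k$,
$$\frac{q_{i+1}}{t\,q_i}\ge1-x_i,\qquad x_i:=\frac1t+\frac{i\,t_2}{(1-\delta)t^2}\le\frac{k}{(1-\delta)t}\le2\delta .$$
By (10), $\sum_{i<k}x_i\le\delta+(1+\delta)^2v/\{2(1-\delta)\}$. Moreover, $1-x\ge e^{-x/(1-2\delta)}$ on $[0,2\delta]$, and $(1+\kappa/t)^k\le e^\kappa$. Lemma B.1 therefore implies
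$$\theta^\top(I-M)\theta\ge\tfrac12e^{-1-\kappa}\rho_*\,e^{-\gamma v/2}.$$
By Cauchy–Schwarz, $\|(I-M)\theta\|_2^2\ge c'(\rho_*^2/b_0)e^{-\gamma v}$ with $c'=e^{-2-2\kappa}/4$. Since $x\ge\gamma^{-1}\log x$ for all $x>0$,
$$\bar\rho(R)\ge v+\gamma^{-1}\log\big(c'(\rho_*^2/b_0)e^{-\gamma v}\big)=\gamma^{-1}\log(c'\rho_*^2/b_0).$$
This proves the claim when $\rho_*^2\ge b_0$, and otherwise the claim is trivial. ∎

*Proof of Proposition 3.* For small $s>0$, let $X$ have the rows
$$2e_1+e_2,\quad 3se_3,\ \dots,\ 3se_d,\quad s(e_1-2e_2).$$
They are orthogonal with non-increasing norms, so we may take $U=I$. The vector $XR$ is proportional to $e_1+s\zeta$, where $\zeta$ is bounded and independent of $s$. Here $\zeta_1=0$, and $\zeta_2,\dots,\zeta_{d-1}$ have mean zero. The last entry $\zeta_d=(R_1-2R_2)/(2R_1+R_2)$ is uniform on $\{-1/3,3\}$. Hence
$$M=e_1e_1^\top+\tfrac{4s}3(e_1e_d^\top+e_de_1^\top)+O(s^2).$$
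Take $\theta=\sqrt d\,(\tfrac3{4s}e_1+e_d)$. Then $b_r\ge d$ for $r<d$, so $\rho_*=d$. As $s\to0$, we have $(I-M)\theta=O(s)$ and $\operatorname{tr}M^2\to1$. ∎

## F Proof of Theorem 4

Let the columns of $Q$ be an orthonormal basis of $\operatorname{range}(R)$. For $\Gamma\succ0$, define
$$\Phi_R(\Gamma)=\mathbf E\log\det(Q^\top\Gamma Q),\qquad\text{so that}\quad\nabla\Phi_R(\Gamma)=\mathbf E[Q(Q^\top\Gamma Q)^{-1}Q^\top].$$
Both integrands are zero if $R=0$. For every $X$,
$$\mathbf EP_{XR}=\lim_{s\downarrow0}X\,\nabla\Phi_R(X^\top X+sI)\,X^\top .$$
Since $\Phi_R(I)=0$, condition (b) is equivalent to $\Phi_R=\Phi_{OR}$.

*Part i).* Given its dimension, $\operatorname{range}(OR)$ is distributed as the range of a Gaussian matrix. So (b) implies (a) by Proposition 2.

Conversely, assume (a). Take $X=\Gamma^{1/2}$ with distinct eigenvalues, and $\theta\in\{\pm1\}^d$. Then $b_r+r=d$ for all $r$, so (a) says that $\theta^\top M\theta\le\operatorname{tr}M$. The two sides have the same average over all sign vectors. Hence they are always equal, and $M$ is diagonal. This means that $\nabla\Phi_R(\Gamma)$ commutes with $\Gamma$.

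For skew-symmetric $W$ and $\Gamma_s=e^{sW}\Gamma e^{-sW}$, it follows that
$$\frac d{ds}\Phi_R(\Gamma_s)=\operatorname{tr}\{\nabla\Phi_R(\Gamma_s)(W\Gamma_s-\Gamma_sW)\}=0.$$
Since $\Gamma$ also commutes with a reflection, $\Phi_R(O^\top\Gamma O)=\Phi_R(\Gamma)$ for every orthogonal $O$. By continuity this holds for all $\Gamma\succ0$. Averaging over $O$ gives $\Phi_{OR}=\Phi_R$.

If $\operatorname{range}(R)$ has an atom at a nontrivial subspace, let $X$ be a single nonzero row orthogonal to that subspace. Then $\mathbf EP_{XR}=\mathbf P(XR\ne0)<\mathbf P(R\ne0)=\mathbf EP_{XOR}$, so (b) fails.

*Zonal polynomials.* For ii) and iii), we use the following standard facts [13, Chapter 7]. The zonal polynomial $C_\lambda$ of a partition $\lambda$ of $m$ is homogeneous of degree $m$ in the eigenvalues of its argument.

- **(Z1)** $(\operatorname{tr}Y)^m=\sum_{|\lambda|=m}C_\lambda(Y)$, and $C_\lambda(Y)=0$ if $\lambda$ has more than $\operatorname{rank}Y$ parts.
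- **(Z2)** For $Y$ near zero, $\det(I-Y)^{-a}=\sum_\lambda(a)_\lambda C_\lambda(Y)/|\lambda|!$, where $(a)_\lambda=\prod_i\prod_{j=1}^{\lambda_i}(a+j-1-\frac{i-1}2)$.
- **(Z3)** The polynomials on symmetric $q\times q$ matrices form a direct sum of finite-dimensional spaces $\mathcal P_\lambda$, indexed by partitions with at most $q$ parts. For symmetric $W$, the map $T\mapsto C_\lambda(TW)$ lies in $\mathcal P_\lambda$. For $q=3$, $C_{(2,2,2)}$ is a positive multiple of $\det^2$.

These facts extend to complex symmetric $T$ and $W$ by analyticity. Differentiating (Z2) at $a=0$ gives
$$-\log\det(I-Y)=\sum_{|\lambda|\ge1}\frac{c_\lambda C_\lambda(Y)}{|\lambda|!},\qquad c_\lambda=\prod_{\substack{j\le\lambda_i\\(i,j)\ne(1,1)}}\Big(j-1-\frac{i-1}2\Big).\tag{11}$$
Thus $c_\lambda\ne0$ if $\lambda$ has at most two parts. On the other hand, $c_{(2,2,2)}=0$ because of the factor with $(i,j)=(3,2)$.

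*Part ii).* A uniform range satisfies (b). For the converse, it suffices to show that $\Phi_R$ determines the law of $P=QQ^\top$.

Let $k\le2$. We have $\Phi_R(I-T)=\mathbf E\log\det(I-TP)$ for small symmetric $T$. By (11) and (Z3), this determines $\mathbf EC_\lambda(TP)$ for all $\lambda$ with at most two parts. By (Z1), it then determines $\mathbf E(\operatorname{tr}TP)^m$ for all $T$ and $m$. These moments determine the law of the bounded matrix $P$.

If $d-k\le2$, apply the same argument to an orthonormal basis $Q_\perp$ of the orthogonal complement, using $\det(Q^\top\Gamma Q)=\det\Gamma\,\det(Q_\perp^\top\Gamma^{-1}Q_\perp)$.

*Part iii).* Let $\nu$ be the uniform law and $g(P)=\det(Z^\top PZ)^2$. Since $Z^\top Z=0$ and $\|Z\|_2^2=2$, the matrix $Z^\top PZ=Z^\top(P-I/2)Z$ has norm at most one. Hence $|g|\le1$. Also, $g(P)=1$ if $P$ fixes $e_1,e_2,e_3$ and annihilates $e_4,e_5,e_6$. Such a $P$ exists because $k\wedge(d-k)\ge3$.

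Fix $\Gamma\succ0$ and let $\varphi(P)=\log\det(Q^\top\Gamma Q)$, where $P=QQ^\top$. It suffices to prove
$$\int g\,d\nu=0,\qquad\int\varphi\,g\,d\nu=0.\tag{12}$$
The first identity makes (3) a non-constant probability density. The second shows that it has the same $\Phi_R$ as $\nu$.

Let $G$ be a standard Gaussian $d\times k$ matrix and $C\succ0$. By [2], the projection onto $\operatorname{range}(C^{1/2}G)$ has $\nu$-density
$$f_C(P)=(\det C)^{-k/2}\det(Q^\top C^{-1}Q)^{-d/2}.$$
The matrices $C^{1/2}\Gamma C^{1/2}$ and $\Gamma^{1/2}C\Gamma^{1/2}$ are orthogonally similar. Therefore
$$\begin{aligned}\int\varphi f_C\,d\nu&=\mathbf E\log\det(G^\top\Gamma^{1/2}C\Gamma^{1/2}G)-\mathbf E\log\det(G^\top CG)\\&=c_0+\mathbf E\log\det(Q_1^\top CQ_1)-\mathbf E\log\det(Q_2^\top CQ_2).\end{aligned}$$
Here $Q_1$ and $Q_2$ are orthonormal bases of the ranges of $\Gamma^{1/2}G$ and $G$, and $c_0$ does not depend on $C$. The first and last expressions are holomorphic in complex symmetric $C$ near $I$, so they agree there as well.

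Take $C=I-ZTZ^\top$, with $T$ a small symmetric $3\times3$ matrix. Since $Z^\top Z=0$, we have $\det C=1$ and $C^{-1}=I+ZTZ^\top$. With $W_l=Z^\top Q_lQ_l^\top Z$, the identity becomes
$$\int\varphi(P)\det(I+TZ^\top PZ)^{-d/2}\,d\nu=c_0+\mathbf E\log\det(I-TW_1)-\mathbf E\log\det(I-TW_2).$$
Expand both sides in $T$ and compare the components in $\mathcal P_{(2,2,2)}$. On the right, this component vanishes by (11). On the left, by (Z2) and (Z3), it is a positive multiple of
$$(d/2)_{(2,2,2)}\,\det(T)^2\int\varphi\,g\,d\nu .$$
As $d\ge6$, we have $(d/2)_{(2,2,2)}>0$, which gives the second identity in (12). The first follows in the same way from $\int f_C\,d\nu=1$. ∎
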